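# How Deep Must a Sorting Transformer Be? Tight Bounds under Attention Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi and Gupta showed that a depth-two causal transformer without position embeddings can sort over $q$ symbols, using keys of dimension $O(q)$. This work determines how far that dimension can be lowered, and at what cost in depth, for networks that *tolerate pruning*. Such a network stays correct when every head drops any positions carrying at most an $\eta$ fraction of its attention.

Let $W\ge6$ be the total key dimension of a layer, let queries and keys have norm at most $q^C$ for a large constant $C$, and let $1/q\le\eta\le1/4$. We show that the least depth needed to sort all lists of distinct symbols is
$$\Theta\Big(1+\log_W\frac{\log q}{\log(1/\eta)}\Big).$$
For constant $W$ and $\eta$ this is $\Theta(\log\log q)$, so van Emde Boas search is optimal. The same bound holds for the successor task that Awasthi and Gupta use as a hint. The lower bound allows arbitrary MLPs and values of any dimension.

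The assumptions matter. With arbitrary MLPs, one head suffices at depth three if tokens cannot attend to themselves, and at depth four if they are given their positions. If tolerance is not required, a tempered softmax sorts with one layer, one head, no MLP and values of dimension $q$, even with repetitions.

## 1 Introduction

Sorting is a standard test of whether a transformer has learned an algorithm. Awasthi and Gupta (2023) trained decoder-only models without position embeddings to sort. They found that the models first output the minimum, and then repeatedly look up the successor of the last output. They also built a depth-two network with this behavior, which handles lengths $2^{\Omega(b)}$ with $b$-bit weights. It gives each of the $q$ symbols its own direction in key space.

A symbol has only $\log q$ bits, and two-dimensional keys are enough to find a minimum or a nearest neighbor. One might therefore expect a constant number of small heads to sort. We show that they cannot, provided that keys and queries have polynomially bounded norm and the network does not rely on small attention weights. We formalize the second condition as *tolerance*: the answer must survive the removal of an $\eta$ fraction of each head's attention.

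Our main result is a lower bound for tolerant networks of every depth. Fix the depth, the total key dimension and $\eta$, and let queries and keys have norm at most $2^b$. Once the alphabet is large enough, the network fails on a list whose length is polynomial in $b$. The hard list is in decreasing order, and the error occurs at the second output.

We match the resulting depth bound up to a constant factor, simultaneously in the alphabet size, the key dimension and the tolerance. For constant tolerance, the optimal network searches for the bit at which a symbol and its successor first differ. We then show what causes the obstruction. Hiding each token from itself reduces the depth to three, and position embeddings reduce it to four, although the answer does not depend on the order of the list.

## 2 Related Work

The closest work is Theorem 5.1 of Awasthi and Gupta (2023), described above. Weiss et al. (2021) sort in the RASP language, which treats comparison as a primitive attention pattern. Gatmiry et al. (2026) train two-layer models without position embeddings on lists of distinct symbols. They observe that larger vocabularies and smaller embeddings favor solutions that use both layers, and that the first layer can narrow the range searched by the second. Our construction has this form. We know of no earlier super-constant depth lower bound for sorting or successor finding by transformers.

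Many lower bounds for transformers use communication complexity (Sanford et al., 2023; Peng et al., 2024). Chen et al. (2024) extend this approach to several layers, for function composition. A successor query and its answer each take only $\log q$ bits to communicate, so we argue geometrically instead. Amsel et al. (2024) prove lower bounds in terms of attention rank for one layer, and pose a conjecture about more layers. Yang et al. (2025) prove a depth hierarchy for fixed-precision transformers. Removing layers one at a time by restricting the input goes back to Hahn (2020).

Strict masking is known to be more expressive than the usual causal mask in hard-attention and fixed-precision models (Yang et al., 2024a; Li and Cotterell, 2025). Our separation is quantitative, and concerns a task that both masks can solve. Kazemnejad et al. (2023) recover positions by uniform averaging, and we use their idea on small groups of tokens.

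Searching over the levels of a binary trie is due to van Emde Boas (1977) and Willard (1983). Pătraşcu and Thorup (2006) prove optimal cell-probe bounds for predecessor search. Those bounds do not apply here, since a single head can answer a nearest-neighbor query. Our lower bound uses a theorem of Alon et al. (2005), the cograph argument of Erdős and Hajnal (1989), and the barycentric spanners of Awerbuch and Kleinberg (2004).

## 3 Sorting

The alphabet is $[q]=\{1,\dots,q\}$, and $\bot$ is a delimiter. The input is a list $\sigma_0,\dots,\sigma_{n-1}$ followed by $\sigma_n=\bot$. Symbols in the list are distinct unless we say otherwise. We consider two tasks.

1. **Sorting.** The network outputs the list in increasing order, one token at a time.
2. **Successor.** A non-maximal list symbol $a$ follows $\bot$. The network outputs the least list symbol larger than $a$.

We write $\log$ for the base-two logarithm.

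### 3.1 The Transformer Architecture

Position $i$ starts in the state $x_i=\mathsf{Enc}(\sigma_i)$ and passes through $L$ blocks. Each block has $H$ heads. A head has query and key maps $Q,K$ into $\mathbb R^d$, and a value map $V$ into any real vector space. At position $i$ it returns
$$\sum_{j\le i}\alpha_{ij}V(x_j),\qquad \alpha_{ij}\propto\exp\langle Q(x_i),K(x_j)\rangle .$$
The new state is a function of $x_i$ and the $H$ results. The prediction is a function of the final state of the last position.

All these maps are arbitrary. They may differ between blocks and heads, and may depend on $n$, but they do not depend on the position. This covers residual connections, MLPs, layer normalization, and the tempered softmax of Awasthi and Gupta, which multiplies scores by $\beta\ln n$.

The *width* is $W=Hd$. It counts only key dimensions, so lower bounds on it also bound the embedding dimension of a standard model. The network has *range* $2^b$, where $b\ge1$, if all queries and keys have Euclidean norm at most $2^b$, temperature included. Only states that arise on valid inputs matter, since $Q$ and $K$ can be set to zero elsewhere.

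### 3.2 Tolerance

In an *$\eta$-pruned run*, the blocks are evaluated in order. Each head at each position may delete a set of positions of total weight at most $\eta$, and renormalizes the remaining weights. A network solves a task *with tolerance $\eta$* if every $\eta$-pruned run gives the correct answer.

Pruning adds no noise to values. A head that selects one token by a wide margin is essentially unaffected by it, and so is a head that divides its attention evenly among a few tokens. On distinct symbols, the mechanism of Awasthi and Gupta is built from heads of these two kinds.

## 4 Interpreting Heads

We first describe the lower bound informally. In a decreasing list, the successor of the last symbol is the token just before it. A head may try to find this token in two ways.

1. It can favor symbols close to the query. On a well-separated set of symbols, the token then attends to itself.
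2. It can favor larger symbols over the query itself. We can then put many larger symbols at the start of the list, where they absorb its attention.

A head can interpolate between these behaviors, but keys of small dimension and bounded norm permit this only at a few scales. We will find a subalphabet, polynomial in size for fixed width, on which every head of a block behaves in one of the two ways. After pruning, that block passes no information between distinct symbols of the subalphabet. We then repeat the argument for the next block.

## 5 Theoretical Analysis

Appendix A proves the following lower bound.

**Theorem 1.** *Let $N\le q$ and $0<\eta<1$. Suppose that a transformer of depth $L$, width $W$ and range $2^b$ solves sorting or successor with tolerance $\eta$ on all lists of at most $N$ distinct symbols. Then*
$$\log N<(2000\,W^3)^L\,\big\lceil\log(4b/\eta)\big\rceil .$$
*The same bound, with $\eta$ replaced by $1$ and no tolerance assumption, holds for leftmost hard attention with integer queries and keys of norm at most $2^{b-1}$.*

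For the upper bounds, let $q\ge4$ and $w=\lceil\log(q+1)\rceil$. Appendix B gives the constructions.

**Theorem 2.** *Each of the following networks has range $q^{O(1)}$ and solves both tasks on all lists of distinct symbols.*

*(a) For $2\le H\le w$, there is a network of depth $\lceil\log_H w\rceil$ with $H$ heads, $d=2$ and tolerance $1/4$. It has linear query, key and value maps, one-hidden-layer ReLU MLPs, embedding and hidden dimensions $O(H)$, and weights of $O(\log q)$ bits.*

*(b) For $W\ge6$ and $1/q\le\eta\le1/4$, there is a network of width at most $W$, tolerance $\eta$ and depth $O\big(1+\log_W(\log q/\log(1/\eta))\big)$. Its values have constant dimension, and its token-wise maps are unrestricted.*

**Corollary 3.** *Let $C$ be a sufficiently large constant, $W\ge6$ and $1/q\le\eta\le1/4$. For either task on all lists of distinct symbols, the least depth of a transformer with width at most $W$, range $q^C$ and tolerance $\eta$ is*
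$$\Theta\Big(1+\log_W\frac{\log q}{\log(1/\eta)}\Big).$$

*Proof.* Theorem 2(b) is the upper bound. Put $r=\log q/\log(1/\eta)$, so that $1\le r\le\log q$. Theorem 1 with $N=q$ gives
$$(2000W^3)^L=\Omega\Big(\min\Big\{r,\frac{\log q}{\log\log q}\Big\}\Big)=\Omega(\sqrt r).$$
The lower bound follows because $2000W^3\le W^8$ and $L\ge1$. ∎

**Algorithmic Implications.** Take tolerance $1/4$ and range $q^C$. At a fixed depth $L$, the least width lies between $(\log q)^{1/(3L)-o(1)}$ and $O((\log q)^{1/L})$. On distinct symbols, the depth-two dimension $O(q)$ of Awasthi and Gupta can thus be lowered to $O(\sqrt{\log q})$, but not to a constant.

No length-dependent temperature within the allowed range avoids the bound. Also, the successor hint needs the same order of depth as sorting itself, although it is meant to be the simpler task.

## 6 Other Architectures

Under *strict masking*, position $i$ attends only to $j<i$, and heads at position $0$ return a fixed flag. With *position embeddings*, $\mathsf{Enc}$ also receives $i$.

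**Theorem 4.** *With unrestricted token-wise maps, both tasks can be solved on all lists of distinct symbols with one head per block, $d=3$, range $q^{O(1)}$ and tolerance $1/4$:*

*(a) at depth three under strict masking;*

*(b) at depth four under the usual mask with position embeddings.*

By Theorem 1, the same resources require depth $\Omega(\log\log q)$ when neither change is made.

If we give up tolerance instead, the depth and head count of Awasthi and Gupta both drop to one. The reason is that their temperature reveals the length of the list.

**Theorem 5.** *For all $q$ and $N$, there is a one-layer, one-head transformer with $d=1$, no MLP and scores multiplied by $\ln n$ that sorts every list of length $n\le N$, repetitions allowed. Its values have dimension $q$, and its weights have $O(\log(qN))$ bits. For $q\ge2$ and $N\ge4$, no one-layer transformer whose maps are independent of $n$ does this.*

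The negative statement is elementary, and is also noted by Gatmiry et al. (2026).

## 7 Discussion and Limitations

We have determined the depth of tolerant sorting up to a constant factor. The lower bound does not cover networks that rely on tiny attention weights, and Theorems 2(b) and 5 show that it cannot do so in this generality. At a fixed depth, a factor of three remains between the exponents in our width bounds.

The results concern worst-case expressivity, and say nothing about what training finds. The constants are too large to constrain experiments with $q=100$. Theorems 2 and 4 assume distinct symbols, and it would be useful to implement Theorems 2(b) and 4 with small MLPs.

## A Formal Lower Bound [Proof of Theorem 1]

### A.1 Notation and Tools

A *score* on $X\subseteq[q]$ is a function $f(a,c)=\langle u_a,k_c\rangle$, where all $u_a,k_c\in\mathbb R^d$ have norm at most $2^b$. For sets of symbols, $A<B$ means that every element of $A$ is smaller than every element of $B$. We use one external result.

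**Fact A.1** (Alon et al., 2005). *Let $A,B$ be finite multisets of vectors in $\mathbb R^r$. There are $A'\subseteq A$ and $B'\subseteq B$, with $|A'|\ge2^{-(r+1)}|A|$ and $|B'|\ge2^{-(r+1)}|B|$, such that the inner products between $A'$ and $B'$ are either all nonnegative or all negative.*

We also need a standard product inequality.

**Lemma A.2.** *Color the internal nodes of a complete binary tree of depth $D$ with $r$ colors. Then there are a color and at least $2^{D/r}$ leaves whose pairwise lowest common ancestors all have that color.*

*Proof.* Let $m_c(v)$ be the largest size of such a set of leaves below $v$ for color $c$, and let $\Pi(v)=\prod_c m_c(v)$. Suppose that $v$ has children $v_0,v_1$. For the color of $v$ we have $m_c(v)\ge m_c(v_0)+m_c(v_1)$. For every other color, $m_c(v)\ge\max\{m_c(v_0),m_c(v_1)\}$. Hence $\Pi(v)\ge\Pi(v_0)+\Pi(v_1)$, and $\Pi\ge2^D$ at the root. ∎

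### A.2 One Head

The next lemma is the only place where the range is used.

**Lemma A.3.** *Let $f$ be a score, $G\ge0$, and $T$ a positive integer. Let $A_1>\dots>A_m$ be nonempty sets with $m\ge Td(2b+1)+2$ and $|A_1|\ge T$. Suppose that*
$$f(a,p)\ge f(a,a)-G\qquad\text{whenever }a\in A_i,\ p\in A_j,\ j<i.\tag{1}$$
*Then some $A_i$ has a subset $A'$ with $|A'|\ge4^{-d^2}|A_i|$ and the following property. For all $a,c\in A'$, at least $T$ elements $p\in A_1\cup\dots\cup A_{i-1}$ satisfy $f(a,p)\ge f(a,c)-G-1$.*

*Proof.* A *difference* of a set $A$ is a vector $k_c-k_{c'}$ with $c,c'\in A$. Let $\operatorname{sp}_A(u)$ be the largest inner product of $u$ with a difference of $A$.

*Choosing the set.* We maintain $T$ bases of $\mathbb R^d$, each initially the standard basis multiplied by $2^{-b}$. Examine $A_2,A_3,\dots$ in order. Suppose some difference of the current set has a coefficient of absolute value greater than $2$ in some basis. In that one basis, replace the corresponding vector by this difference, and move to the next set.

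Each replacement more than doubles the absolute determinant of the basis. The determinant starts at $2^{-bd}$, and is at most $2^{(b+1)d}$ by Hadamard's inequality. There are therefore at most $Td(2b+1)<m-1$ replacements. Stop at the first set $A_i$, $i\ge2$, that causes none. For each current basis $\mathcal B$ and every $u$,
$$\operatorname{sp}_{A_i}(u)\le2d\max_{z\in\mathcal B}|\langle u,z\rangle|.\tag{2}$$

*Choosing the subset.* Let the differences of $A_i$ span a space of dimension $r\le d$. If $r=0$, take $A'=A_i$. Otherwise choose $r$ differences spanning a parallelepiped of maximum volume. By Cramer's rule, every difference has coefficients in $[-1,1]$ in this basis. In these coordinates, the keys of $A_i$ lie in a translate of the unit cube.

Divide the cube into $(2d^2)^r\le4^{d^2}$ subcubes of side $1/(2d^2)$, and let $A'$ be the symbols in the most populated one. Each difference of $A'$ combines $r$ differences of $A_i$ with coefficients of absolute value at most $1/(2d^2)$. So for every $u$,
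$$\operatorname{sp}_{A'}(u)\le\operatorname{sp}_{A_i}(u)/(2d).\tag{3}$$

*Finding the elements $p$.* Fix $a,c\in A'$, and put $\Delta=f(a,c)-f(a,a)$. If $\Delta\le1$, then every $p\in A_1$ works, by (1).

Suppose $\Delta>1$. By (2) and (3), each basis contains a vector $z$ with $|\langle u_a,z\rangle|\ge\Delta$. This is not an initial vector, since $\|u_a\|\le2^b$. So for some $j<i$ there are $p,p'\in A_j$ with $f(a,p)-f(a,p')\ge\Delta$. Applying (1) to $p'$ gives
$$f(a,p)\ge f(a,a)-G+\Delta=f(a,c)-G.$$
Each $A_j$ contributed to only one basis, so the $T$ elements obtained are distinct. ∎

### A.3 One Block

**Lemma A.4.** *Let $G\ge0$, and let $t$ be an integer with $2^t\ge4b$. Consider $s$ scores on a set $X$ with $|X|\ge2^{66s^3d^2t}$. There is $U\subseteq X$ with $|U|=2^t$ such that each score $f$ satisfies one of the following.*

*(i) For all $a<c$ in $U$, we have $f(a,c)<f(a,a)-G$.*

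*(ii) For all $a<c$ in $U$, at least $2^{4t}$ elements $p\in X$ with $p>\max U$ satisfy $f(a,p)\ge f(a,c)-G-1$.*

*Proof.* Set
$$T=2^{4t},\quad \mu=6dt,\quad \kappa=1+s(d+2),\quad D=(s+1)\mu,\quad \rho=D\kappa+2d^2 .$$
We have $Td(2b+1)+2\le4bTd\le2^{5t+d}\le2^\mu$. Since $\kappa\le4sd$, $D\le2s\mu$ and $\mu\ge d$, we also have $s\rho+\mu\le11s^3d\mu=66s^3d^2t$.

Start with a set $Y\subseteq X$ of size $2^{s\rho+\mu}$. Call a score *settled* once (ii) is established for it with $Y$ in place of $U$. This property passes to subsets of $Y$. Each round below either finishes the proof, or settles one more score while dividing $|Y|$ by $2^\rho$. If $s$ rounds of the second kind occur, any $2^t$ remaining elements form $U$.

For $a<c$, write $a\to_f c$ if $f(a,c)\ge f(a,a)-G$. This is equivalent to
$$\big\langle(u_a,\,G-f(a,a)),\ (k_c,\,1)\big\rangle\ge0 .$$
Given a set of size $2^y$ with $y\ge\kappa$, split it into its lower and upper halves. Apply Fact A.1 in $\mathbb R^{d+1}$ once for each unsettled score. After trimming, we get subsets $Y_0<Y_1$ of size $2^{y-\kappa}$. For each unsettled $f$, the relation $\to_f$ holds either on all of $Y_0\times Y_1$ or on none of it.

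Apply this splitting recursively to $Y$ to build a binary tree of depth $D$. Its leaves are sets of size $2^{-D\kappa}|Y|\ge2^{\mu+2d^2}$. Color an internal node with some unsettled score whose relation holds between its children, or with $0$ if there is none. Lemma A.2 gives $2^\mu$ leaves whose pairwise lowest common ancestors share a color.

If that color is $0$, choose one element from each of $2^t$ of these leaves. On the resulting set $U$, every unsettled score satisfies (i), and we are done.

If the color is a score $f$, the leaves in decreasing order satisfy the hypotheses of Lemma A.3. The lemma gives a set of size at least $2^{-\rho}|Y|$ on which $f$ is settled. Trim it to exactly this size and take it as the new $Y$. ∎

### A.4 Eliminating the Blocks

*Proof of Theorem 1.* Put $\Gamma=2000W^3$ and
$$t_\ell=\Gamma^{L-\ell}\lceil\log(4b/\eta)\rceil\qquad(0\le\ell\le L).$$
Suppose for a contradiction that $N\ge2^{t_0}$. Fix the list length
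$$n=2+\sum_{\ell=1}^L2^{t_{\ell-1}-1}\le2^{t_0}.$$
From now on we use the maps that the network uses at this length. We may apply those maps to contexts of other lengths during the induction.

Starting from $U_0=[2^{t_0}]$, we construct sets $U_\ell\subseteq U_{\ell-1}$ and decreasing lists $P_\ell\subseteq U_{\ell-1}$ such that
$$|U_\ell|=2^{t_\ell},\qquad |P_\ell|=2^{t_{\ell-1}-1},\qquad P_\ell>U_\ell .$$
An *$\ell$-context* has the form
$$P_1\cdots P_\ell\ S\ \bot\ a,$$
where $S$ is a nonempty decreasing list from $U_\ell$ that ends in $a$. Every $\ell$-context is also an $(\ell-1)$-context. The *owner* of a list position is its symbol, and the owner of each of the last two positions is $a$.

**Pruning rule.** In block $\ell$, positions in $P_1\cdots P_\ell$ delete nothing. Every later position deletes all list positions after $P_\ell$ that it sees, except the one that holds its owner.

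**Invariant.** There are maps $\phi_\ell^0,\phi_\ell^1,\phi_\ell^2$ on $U_\ell$ such that the following hold on every $\ell$-context.

1. In blocks $1,\dots,\ell$, the rule deletes weight at most $\eta$ per head and position.
2. After block $\ell$, the states on $P_1\cdots P_\ell$ do not depend on $S$.
3. After block $\ell$, the position holding $c\in S$ has state $\phi_\ell^0(c)$. The last two positions have states $\phi_\ell^1(a)$ and $\phi_\ell^2(a)$.

For $\ell=0$, the encoding supplies these maps. Assume the invariant for $\ell-1$, and put $t=t_\ell$. For each head $h$ of block $\ell$ and each $r\in\{0,1,2\}$, define a score on $U_{\ell-1}$ by
$$f^{h,r}(a,c)=\big\langle Q^h(\phi^r_{\ell-1}(a)),\ K^h(\phi^0_{\ell-1}(c))\big\rangle .$$
Apply Lemma A.4 to these $s=3H$ scores, with $G=\ln 4^t$ and with $X$ the lower half of $U_{\ell-1}$. This is permitted because $\Gamma t-1\ge66(3H)^3d^2t$ and $2^t\ge4b$. Let $U_\ell$ be the resulting set. Let $P_\ell$ contain every element of $X$ above $U_\ell$, and pad it to the required size from the upper half of $U_{\ell-1}$.

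To check item 1, consider a head at a position after $P_\ell$, and let $f$ be its score. Every deleted position holds a symbol of $U_\ell$ larger than the owner.

- In case (i), compare it with the list position of the owner, which is visible. The deleted position has weight less than $e^{-G}=4^{-t}$.
- In case (ii), compare it with the $2^{4t}$ positions of $P_\ell$ supplied by the lemma. The deleted position has weight at most $e^{G+1}2^{-4t}=e\,4^{-t}$.

Fewer than $2^t$ positions are deleted, so their total weight is at most $e\,2^{-t}\le\eta$.

Item 2 follows from causality and the invariant for $\ell-1$. For item 3, a position after $P_\ell$ retains only $P_1\cdots P_\ell$, the list position of its owner, and whichever of the last two positions it sees. All of their incoming states are fixed or determined by the owner. The same is then true of its new state. This completes the induction.

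Since $|U_L|\ge4$, we can choose $a<c<c'$ in $U_L$. Consider the contexts
$$P_1\cdots P_L\ c\ a\ \bot\ a\qquad\text{and}\qquad P_1\cdots P_L\ c'\ a\ \bot\ a .$$
Both lists have $n$ distinct symbols and minimum $a$. For either task, the correct next tokens are $c$ and $c'$ respectively. But both pruned runs end in the state $\phi_L^2(a)$, a contradiction.

For leftmost hard attention, double the queries and use $G=0$ and $\eta=1$ in the choice of parameters. All scores are now even integers. In case (i), a deleted position loses to the owner's position. In case (ii), an earlier position scores at least as much. No deleted position is ever selected, so the run just described is the actual run. ∎

## B Formal Constructions [Proofs of Theorems 2, 4 and 5]

### B.1 Notation and Hard Programs

Identify $\bot$ with $0$. On distinct symbols, both tasks then ask for the least list symbol larger than the last token. Contexts have at most $2q+1$ positions.

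In a *hard program*, each head returns the average value over its top-scoring visible positions. Queries, keys and values are integer vectors of constant dimension, with entries of size $q^{O(1)}$. The program is *$m$-narrow* if, whenever a result is used, the top-scoring positions either all carry the same value or number at most $m$.

**Lemma B.1.** *Let $\eta\le1/4$ and $m\le1/(2\eta)$. An $m$-narrow hard program can be simulated with tolerance $\eta$ by a softmax transformer of the same depth and width, and of range $q^{O(1)}$.*

*Proof.* Multiply the queries by a sufficiently large integer of size $O(\log q)$. The positions without the top score then have total weight $\varepsilon\le q^{-C'}$, for any constant $C'$ we choose.

If there are at most $m$ top positions, each has weight at least $(1-\varepsilon)/m>\eta$, so none can be deleted. If they all carry the same value, at least $1/2$ of the weight remains on that value. In both cases the pruned result is within $q^{O(1)}\varepsilon$ of the hard result. The coordinates of the hard result are rationals with denominator at most $2q+1$, so the token-wise map recovers it by rounding. ∎

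### B.2 Probes

Let $z(c)$ be the binary expansion of $c$, read as a decimal number. The *level* of two distinct symbols is the index of the highest bit at which they differ, with the lowest bit numbered $0$. If $c<c'$ have level $j$, then
$$\tfrac89\,10^j<z(c')-z(c)<\tfrac{10}9\,10^j.\tag{4}$$

Suppose $3y$ is an integer and $y$ is not. A *probe at $y$* is a head with query $(6y,-3)$, keys $(z(c),z(c)^2)$ and values $z(c)$. Its score is $3y^2-3(z(c)-y)^2$, so it returns the unique visible symbol whose code is nearest to $y$. Such quadratic lookups are standard; see Yang et al. (2024b). They also implement exact matching of integers.

**Lemma B.2.** *Suppose $a$ is visible. Let $j^*$ be the least level between $a$ and a larger visible symbol, or $\infty$ if there is none. The probe at $z(a)+\frac23 10^j$ returns $a$ if $j<j^*$, and a larger symbol if $j\ge j^*$. For $j=j^*$ it returns the successor of $a$. The symmetric statements hold for smaller symbols and $z(a)-\frac23 10^j$.*

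*Proof.* A symbol $c$ beats $a$ exactly when $0<z(c)-z(a)<\frac43 10^j$. By (4), this means that $c>a$ and their level is at most $j$. If $j=j^*$, then (4) puts the codes of all larger visible symbols to the right of the probe, so the least of them is nearest. ∎

### B.3 Searching over Levels

*Proof of Theorem 2(a).* Let $L=\lceil\log_Hw\rceil$. A position with symbol $a$ stores $1$, $z(a)$, $z(a)^2$, a number $g=10^\lambda$, and $H$ empty slots. Initially $\lambda=0$. In block $\ell$, put $\Delta=H^{L-\ell}$. We maintain $\lambda\le j^*<\lambda+H\Delta$ at every position with finite $j^*$.

Head $h$ probes at $z(a)+\frac23 10^{h\Delta-1}g$, which is linear in the state. Let $o_h\ge0$ be its result minus $z(a)$. By Lemma B.2, $o_h=0$ exactly when $j^*\ge\lambda+h\Delta$. For $\ell<L$, the update
$$g\leftarrow g+\sum_h\big(10^{h\Delta}-10^{(h-1)\Delta}\big)\,g\,\mathbf 1[o_h=0]$$
therefore preserves the invariant. In the last block $\Delta=1$, and the first nonzero $o_h$ comes from level $j^*$. With $o_0=0$, the code of the successor is
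$$\hat y=z(a)+\sum_h o_h\,\mathbf 1[o_{h-1}=0].$$
In the first block we omit heads with $(h-1)\Delta\ge w$, which are unnecessary. All exponents then stay below $4w$ at every position.

Scale the queries as in Lemma B.1, so that every $o_h$ is accurate to within $1/(4H)$ in every $1/4$-pruned run. If $|x|\le M/4$ and $\tilde o$ is within $1/4$ of an integer $o\ge0$, then
$$x\,\mathbf 1[o=0]=\operatorname{ReLU}\big(x+M(\tfrac12-\tilde o)\big)-\operatorname{ReLU}\big(M(\tfrac12-\tilde o)\big).$$
With $M=10^{5w}$, a layer of $O(H)$ units thus updates $g$ exactly and computes $\hat y$ to within $1/4$. It also clears the slots, using $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$. The linear logits $2z(c)\hat y-z(c)^2$ select the successor. ∎

### B.4 Three Blocks from Pointers

A *cell of height $j$* is a set of $2^j$ nonnegative integers that agree on all bits of index at least $j$. A cell of height $j+1$ has two halves of height $j$. A position $i\le n$ *opens* a cell if it is the first position at which symbols from both halves have appeared.

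A *pointer* at position $i$ is a stored symbol $\pi_i\in\{\sigma_0,\dots,\sigma_{i-1}\}$. Some positions may have none. The pointers are *complete* if, whenever $i$ opens a cell, some $\pi_{i'}$ with $i'\le i$ lies in the half that does not contain $\sigma_i$.

**Lemma B.3.** *Given complete pointers, a $1$-narrow hard program with one head and $d=3$ solves both tasks in three more blocks.*

*Proof.*

**Block #1.** Position $i$ probes at $z(\sigma_i)+\frac13$, with keys and values taken from the pointers. Positions without pointers use the dummy code $-10^{w+1}$. If the result is a symbol other than $\sigma_i$, the position stores the two symbols as a pair $x<y$, together with their level.

Suppose $i$ opens a cell of height $j+1$. No earlier symbol lies in the half containing $\sigma_i$, and some visible pointer lies in the other half. By (4), the probe returns a symbol from that other half. So $i$ stores a pair with one symbol in each half.

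**Block #2.** Let $a$ be the last token, and let $j^*$ be the level of $a$ and its successor. A stored pair $x<y$ of level $j$ offers the value $j$, with score
$$10^{3w}\Big(10^{-j}-4\cdot10^{-3j}\big(z(a)-z(x)\big)^2\Big).$$
This is the inner product of $(1,z(a),z(a)^2)$ with an integer key. Positions without a pair have score zero. We ignore the factor $10^{3w}$ in the following comparisons.

- The cell of height $j^*+1$ containing $a$ is opened by some position. That position stores a pair of level $j^*$ with $|z(a)-z(x)|<10^{j^*}/9$. Its score exceeds $10^{-j^*}/2$.
- A pair of level $j>j^*$ has score at most $10^{-j^*}/10$.
- Consider a pair of level $j<j^*$. If $x$ agreed with $a$ on all bits of index at least $j$, then $y>a$ would have level $j$ with $a$, contradicting the minimality of $j^*$. So (4) gives $|z(a)-z(x)|>\frac89 10^j$, and the score is negative.

All top-scoring positions therefore carry the value $j^*$.

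**Block #3.** Probe at $z(a)+\frac23 10^{j^*}$, using the original symbols as keys. By Lemma B.2, this returns the successor. ∎

*Proof of Theorem 4.* With position embeddings, one exact-match head sets $\pi_i=\sigma_{i-1}$ for $i\ge1$. These pointers are complete, which gives depth four.

Under strict masking, Block #1 can probe the earlier symbols directly. Positions after $\bot$ see all the pairs and symbols needed in Blocks #2 and #3. The position of $\bot$ obtains its answer in Block #1, since its probe at $1/3$ returns the minimum of the list. This gives depth three. In both cases, apply Lemma B.1. ∎

### B.5 Trading Tolerance for Depth

*Proof of Theorem 2(b).* Put $\delta=\lfloor\log(1/\eta)\rfloor-1\ge1$, so that $2^\delta\le1/(2\eta)$. By Lemmas B.1 and B.3, it suffices to construct complete pointers with a $2^\delta$-narrow hard program of depth $O(1+\log_W(w/\delta))$. We use $\lfloor W/3\rfloor$ heads with $d=3$.

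A *node* is a cell whose height is divisible by $\delta$. A node of positive height has $2^\delta$ children, which are the nodes of the next smaller height inside it. One initial probe at $1/3$ tells each position whether $\bot$ is visible. Positions after $\bot$ receive no pointer.

**Finding a node.** For $1\le i\le n$, let $\nu_i$ be the smallest node containing both $\sigma_i$ and an earlier symbol. Consider the node of height $k\delta$ that contains $\sigma_i$. By Lemma B.2, it contains another visible symbol exactly when one of the two probes at $z(\sigma_i)\pm\frac23 10^{k\delta-1}$ returns a symbol other than $\sigma_i$. Any such result lies in the node.

Each block can perform $\lfloor W/6\rfloor$ of these tests. A $(\lfloor W/6\rfloor+1)$-ary search over $1\le k\le\lceil w/\delta\rceil$ therefore finds $\nu_i$, and an earlier symbol $y_i\in\nu_i$, in $O(1+\log_W(w/\delta))$ blocks. Position $0$ finds that every test fails, and receives no pointer.

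**Ordering its members.** Call $i$ a *member* of $\nu_i$. The members of a node $\nu$ are exactly the positions that are first to enter one of its children, excluding the first position to enter $\nu$ at all. So $\nu$ has fewer than $2^\delta$ members.

Encode nodes by positive integers, and use $0$ for positions that belong to none. Exact matching lets each member average over the visible members of its node. Three more blocks now produce the pointers.

1. Average $(\sigma_j,\sigma_j^2)$. The variance is zero exactly at the first member, which marks itself.
2. Average the mark. The $r$-th member obtains $1/r$, and so learns $r$.
3. If $r>1$, match the pair $(\nu_i,r-1)$, encoded as one integer, and let $\pi_i$ be the symbol found there. If $r=1$, let $\pi_i=y_i$.

Every head is $2^\delta$-narrow.

**Completeness.** Suppose $i$ opens a cell $Z$, and let $\nu$ be the smallest node containing $Z$. Each half of $Z$ is a union of children of $\nu$. Hence $i$ is a member of $\nu$. The half not containing $\sigma_i$ includes a child $B$ that was first entered at some position $i_0<i$.

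If $i_0$ is a member of $\nu$, the next member occurs no later than $i$ and points to $\sigma_{i_0}\in B$. Otherwise $i_0$ is the first position to enter $\nu$. In that case every symbol of $\nu$ before the first member lies in $B$, and so does the first member's pointer. In both cases, a pointer visible to $i$ lies in the required half. ∎

### B.6 One Layer without Tolerance

*Proof of Theorem 5.* Write the sorted list as $y_1\le\dots\le y_n$, and suppose that $k<n$ symbols have been output. Apart from $\bot$, the context consists of
$$y_1,y_1,\ \dots,\ y_k,y_k,\ y_{k+1},\dots,y_n .$$
The next output $y_{k+1}$ is therefore the $(2k+1)$-st smallest of these $n+k$ symbols. Let $M_c$ be the number of them that are at most $c$. Then $M_c\le2k$ for $c<y_{k+1}$, and $M_c\ge2k+1$ for $c\ge y_{k+1}$.

Use the constant query $1$, with key $1$ for $\bot$ and key $0$ for all other tokens. After the scores are multiplied by $\ln n$, the delimiter has weight $n/Z$ and every other position has weight $1/Z$, where $Z=2n+k$.

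Define coordinate $c$ of the value to be $2-1/(2N)$ for $\bot$, to be $-1$ for a symbol at most $c$, and to be $-2$ for a larger symbol. Coordinate $c$ of the head's result is
$$E_c=\frac{2n-n/(2N)-M_c-2(n+k-M_c)}{Z}=\frac{M_c-2k-n/(2N)}{Z}.$$
Since $0<n/(2N)\le1/2$, this is negative for $c<y_{k+1}$ and positive otherwise. The linear logits $-\sum_{c'<c}E_{c'}$ thus have their unique maximum at $c=y_{k+1}$.

Finally, if the maps do not depend on $n$, a one-layer prediction depends only on the last token and the multiset of tokens. These agree for the contexts $1,1,1,2,\bot,1$ and $1,1,2,\bot,1,1$, whose correct next tokens are $1$ and $2$ respectively. ∎
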